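# Sharp fuel and time bounds for rest-to-rest eigenaxis slews of a rigid spacecraft with unknown inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the shortest rotation between two attitudes, the eigenaxis slew, is compared with the optimal maneuver for every physically consistent inertia. The system is a rigid body, such as a space manipulator holding an unknown payload with its arm locked. It moves from rest to rest without environmental torques. First, the triangle inequalities on the principal moments are shown to be equivalent to a lower bound on angular momentum in terms of the error quaternion. Then, this bound is used to find the exact worst-case loss of the eigenaxis slew. For external torques measured in the Euclidean norm, the loss is a factor of about 3.77 in fuel (fixed duration, no torque limit) and about 1.48 in time (bounded torque). For reaction wheels at zero total momentum, the exact factor is found for every actuator norm. Finally, rotations about the eigenaxis are proven to be the only inertia-independent maneuvers whose loss is bounded over all inertias.

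## I. Introduction

A servicing satellite that has captured an object must often turn before the inertia of the assembly is known. Quaternion controllers are designed to do so along the shortest rotation, or close to it [1], [2]. Giordano and Cenedese [3] apply this principle to a space manipulator. In their simulations, the integral of the torque norm is on average 62.78% lower than with an Euler angle controller, and the motion stays closer to the geodesic. The geodesic, however, ignores the mass distribution, on which fuel depends. This raises the question of what the shortest path guarantees when the payload is unknown.

The eigenaxis slew is not optimal in general. For a body with spherical inertia, it is time-optimal under a Euclidean torque bound [4], but faster maneuvers exist under per-axis bounds [5]. Minimum-time maneuvers for other bodies are computed in [6]–[8], and minimum-fuel ones in [9], [10]. A method for estimating the time saved on a given spacecraft is proposed in [11]. On the geometric side, shortest paths of axisymmetric left-invariant metrics on $SO(3)$ are described in [12].

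These works treat a given inertia or a symmetric class. To the best of the author's knowledge, no sharp bound on the loss of the eigenaxis slew over all rigid bodies is available. Three contributions are made here, all for rest-to-rest motion without environmental disturbances.

*i)* The time integral of the angular momentum norm is bounded below by twice the norm of the inertia-weighted quaternion error. This inequality holds for all maneuvers exactly when the inertia is physically consistent (Theorem 1).

*ii)* For every $L^p$ cost of the Euclidean torque norm, the worst-case ratio between the eigenaxis and optimal costs is determined. With thrusters, it is the loss of a point mass that follows a circular arc instead of its chord. With wheels at zero total momentum, the ratio is determined for every actuator norm (Theorems 2 and 3). As a consequence, under the equal per-axis bounds of [5], the fastest eigenaxis slew of any rigid body takes less than twice the minimum time.

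*iii)* Every fixed maneuver that leaves the eigenaxis has a worst-case loss growing at least linearly with the condition number of the inertia (Theorem 4). The guarantee also extends to screw motions with an unknown center of mass, with torques taken about that center (Theorem 5).

## II. Assumptions and notation

The symbols $\|\cdot\|$, $E$ and $[\cdot]_\times$ denote the Euclidean norm, the identity matrix and the cross-product matrix. For a function on $[0,1]$, $\|\cdot\|_p$ is the $L^p$ norm of its magnitude, with $1\le p\le\infty$. A unit quaternion has scalar part $\eta$ and vector part $\epsilon$.

**Assumption 1.** The base, the arm and the payload form one rigid body, with constant body-frame inertia $J$ about their common center of mass. No environmental force or torque acts.

The arm is allowed to move in Section IV-E.

**Assumption 2.** The inertia belongs to the set $\mathcal J$ of symmetric positive definite matrices whose eigenvalues satisfy $J_l\le J_j+J_k$ whenever $\{j,k,l\}=\{1,2,3\}$.

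Every mass distribution that is not supported on a line satisfies Assumption 2 [13]. No bound on its size, principal directions or condition number is imposed.

## III. Dynamical model

Let $R$ be the attitude, $(\eta,\epsilon)$ a continuous quaternion representing it, and $\omega$ the body angular velocity. Then

$$\dot R=R[\omega]_\times,\qquad \dot\epsilon=\tfrac12(\eta\omega+\epsilon\times\omega),\tag{1}$$

$$\tau=J\dot\omega+g\,\omega\times J\omega,\qquad g\in\{0,1\}.\tag{2}$$

The case $g=1$ describes external torques, such as those of thrusters. The case $g=0$ describes reaction wheels at zero total momentum, for which the gyroscopic term vanishes.

The target attitude is $R_f=\exp(\theta[e]_\times)$, with $\|e\|=1$ and $0<\theta\le\pi$. A *maneuver* is a solution of (1) on $[0,1]$ with Lipschitz $\omega$ and

$$R(0)=E,\qquad R(1)=R_f,\qquad \omega(0)=\omega(1)=0.$$

The actuators are described by a body-fixed norm $N$. It is scaled so that

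$$\|x\|\le N(x)\le\nu\|x\|,\tag{3}$$

with each bound attained at some unit vector. The Euclidean norm has $\nu=1$. The sum and the maximum of the absolute values of the components both have $\nu=\sqrt3$.

The cost of a maneuver and the optimal cost are

$$C(R,J)=\|N(\tau)\|_p,\qquad C^*(J)=\inf_R C(R,J).$$

For $p=1$ the cost is the total impulse, which measures fuel when $g=1$. The case $p=\infty$ gives the minimum-time problem. Indeed, stretching a maneuver to duration $T$ divides its torque by $T^2$, so its least duration under $N(\tau)\le U$ is $\sqrt{C/U}$. Ratios of minimum times are therefore square roots of ratios of $L^\infty$ costs.

A *time law* is a function $\varphi$ with Lipschitz derivative such that

$$\varphi(0)=0,\qquad \varphi(1)\in\theta+2\pi\mathbb Z,\qquad \dot\varphi(0)=\dot\varphi(1)=0.$$

It is *short* if $\varphi(1)=\theta$. The maneuver $R_\varphi=\exp(\varphi[e]_\times)$ requires the torque

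$$\tau=\ddot\varphi\,Je+g\,\dot\varphi^2\,e\times Je,\tag{4}$$

whose two terms are orthogonal. The eigenaxis cost $C_{\rm eig}(J)$ is the infimum of $C(R_\varphi,J)$ over short time laws.

## IV. Worst-case cost of the eigenaxis slew

### A. A quaternion bound on angular momentum

By Assumption 2, the principal moments are the sides of a possibly degenerate triangle. Let $A_j$ be the angle opposite to the side $J_j$.

**Lemma 1.** *For $J\in\mathcal J$ and $x\in\mathbb R^3$, in principal coordinates,*

$$\|x\|^2\|Jx\|^2-\|J^{-1}(x\times J^2x)\|^2=\Big|\sum_{j=1}^3J_jx_j^2\exp(\mathrm iA_j)\Big|^2\ge0.\tag{5}$$

*Proof.* With $l$ denoting the index other than $j$ and $k$, the left side equals

$$\sum_jJ_j^2x_j^4+\sum_{j<k}\Big(J_j^2+J_k^2-\frac{(J_j^2-J_k^2)^2}{J_l^2}\Big)x_j^2x_k^2.\tag{6}$$

In any triangle,

$$J_j\sin A_k=J_k\sin A_j,\qquad J_l=J_j\cos A_k+J_k\cos A_j.$$

It follows that

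$$J_j^2-J_k^2=J_j^2\cos^2A_k-J_k^2\cos^2A_j=J_l\,(J_j\cos A_k-J_k\cos A_j).$$

Dividing by $J_l$, squaring, and adding the zero term $(J_j\sin A_k-J_k\sin A_j)^2$ gives

$$\frac{(J_j^2-J_k^2)^2}{J_l^2}=J_j^2+J_k^2-2J_jJ_k\cos(A_j-A_k).$$

Hence the coefficient of $x_j^2x_k^2$ in (6) is $2J_jJ_k\cos(A_j-A_k)$, as on the right side of (5). ∎

**Theorem 1.** *Let $J$ be symmetric positive definite. The inequality*

$$\int_0^1\|J\omega\|\,dt\ \ge\ 2\sin(\theta/2)\,\|Je\|\tag{7}$$

*holds for all targets and all maneuvers if and only if $J\in\mathcal J$.*

*Proof.* Let $J\in\mathcal J$, and consider the Lipschitz function $V(t)=2\|J\epsilon(t)\|$. Where $\epsilon\ne0$, (1) gives

$$\dot V=z^TJ\omega,\qquad z=\frac{\eta J\epsilon+J^{-1}(J^2\epsilon\times\epsilon)}{\|J\epsilon\|}.$$

The two vectors in the numerator are orthogonal, because $\epsilon^T(J^2\epsilon\times\epsilon)=0$. By Lemma 1,

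$$\|z\|^2=\eta^2+\frac{\|J^{-1}(\epsilon\times J^2\epsilon)\|^2}{\|J\epsilon\|^2}\le\eta^2+\|\epsilon\|^2=1.$$

On the set where $\epsilon=0$, $\dot V=0$ almost everywhere. Thus $\dot V\le\|J\omega\|$ almost everywhere. Since $\epsilon(0)=0$ and $\epsilon(1)=\pm\sin(\theta/2)e$, integration gives (7).

Conversely, suppose that $J_3>J_1+J_2$. Choose a unit vector with $e_1=0$ and $J_2e_2^2=J_3e_3^2$. The expansion (6) does not use Assumption 2, and at $x=e$ it equals

$$(J_2+J_3)^2\Big(1-\frac{(J_3-J_2)^2}{J_1^2}\Big)e_2^2e_3^2<0.$$

Therefore $b=\|J^{-1}(e\times J^2e)\|/\|Je\|$ exceeds 1.

Give $SO(3)$ the left-invariant metric with speed $\|J\omega\|$. The curve $\exp(t[e]_\times)$ has speed $\|Je\|$ and covariant acceleration $J^{-2}(e\times J^2e)$, so its geodesic curvature is $k=b/\|Je\|$. The ends of an arc of length $s$ and geodesic curvature $k$ are at distance $s-k^2s^3/24+o(s^3)$. Hence the distance from $E$ to $R_f$ is

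$$\|Je\|\big(\theta-b^2\theta^3/24+o(\theta^3)\big).$$

For small $\theta$ this is less than $2\sin(\theta/2)\|Je\|$. A minimizing geodesic, traversed from rest to rest, then violates (7). ∎

The analogue of (7) for the kinetic energy metric $\omega^TJ\omega$ is elementary, since that metric is induced by the Euclidean space of particle positions (see [14]). That argument does not give (7), because $J^2$ need not satisfy the triangle inequalities. An example is $J=\operatorname{diag}(1,1,2)$.

### B. The worst-case ratio

The cost of moving a unit point mass by a unit distance, from rest to rest, is

$$\mu_p=\inf\Big\{\|\dot v\|_p:\ v\text{ Lipschitz},\ v(0)=v(1)=0,\ \int_0^1v\,dt=1\Big\}.$$

In particular, $\mu_p\ge\mu_1=2$ and $\mu_\infty=4$. Define

$$\Gamma[\varphi]=\frac{\big\|(\ddot\varphi^2+g\dot\varphi^4)^{1/2}\big\|_p}{2\mu_p\sin(\theta/2)},\qquad \Gamma_{p,g}(\theta)=\inf_{\varphi\text{ short}}\Gamma[\varphi].\tag{8}$$

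For $g=1$, the numerator is the cost of moving the point mass along the unit circle with law $\varphi$. The denominator is the optimal cost along the chord. Neither depends on $J$ or $e$.

**Theorem 2.** *Under Assumptions 1 and 2, every time law satisfies*

$$C(R_\varphi,J)\le\nu\,\Gamma[\varphi]\,C^*(J).\tag{9}$$

*If $\nu=1$ or $g=0$, then*

$$\sup_{J\in\mathcal J,\ \|e\|=1}\frac{C_{\rm eig}(J)}{C^*(J)}=\nu\,\Gamma_{p,g}(\theta).\tag{10}$$

*For $\nu=1$, the supremum has this value for each fixed $e$. In the remaining case, $g=1$ and $\nu>1$, it lies between $\Gamma_{p,1}(\theta)$ and $\nu\Gamma_{p,1}(\theta)$.*

*Proof.* First, the upper bound is proven. For any maneuver, $v=\|J\omega\|$ is Lipschitz and vanishes at both ends. The gyroscopic term in (2) is orthogonal to $J\omega$, so $|\dot v|\le\|\tau\|$ almost everywhere. By (3) and the definition of $\mu_p$,

$$C(R,J)\ge\mu_p\int_0^1\|J\omega\|\,dt.\tag{11}$$

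Theorem 1 then gives

$$C^*(J)\ge2\mu_p\sin(\theta/2)\,\|Je\|.\tag{12}$$

On the other hand, (4) and $\|e\times Je\|\le\|Je\|$ show that along $R_\varphi$

$$N(\tau)\le\nu\|Je\|\,(\ddot\varphi^2+g\dot\varphi^4)^{1/2}.$$

Together with (12), this proves (9).

The second step is to construct bodies that approach the bound. Choose unit vectors $d$ and $d_*$ with $N(d)=\nu$ and $N(d_*)=1$, and a unit vector $n$ orthogonal to both. For $0<\delta<1$ and $0<\alpha<\pi/2$, set

$$J_\delta=E-(1-\delta)nn^T,\qquad e=n\cos\alpha+d\sin\alpha.$$

The moments of $J_\delta$ are $(\delta,1,1)$, so $J_\delta\in\mathcal J$. It describes a slender body whose axis makes an angle $\alpha$ with $e$. If $\nu=1$, the vectors can be chosen to give any prescribed $e$. Direct computation gives

$$J_\delta e=\delta n\cos\alpha+d\sin\alpha,\qquad \|e\times J_\delta e\|=(1-\delta)\sin\alpha\cos\alpha.$$

By (3) and (4), every time law therefore satisfies

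$$C(R_\varphi,J_\delta)\ge(1-\delta)\sin\alpha\cos\alpha\,\big\|(\ddot\varphi^2+g\dot\varphi^4)^{1/2}\big\|_p.\tag{13}$$

For $g=0$, one has the more precise relation

$$C_{\rm eig}(J_\delta)=\mu_p\theta\,N(J_\delta e)\longrightarrow\nu\mu_p\theta\sin\alpha\qquad(\delta\to0).\tag{14}$$

The last step is to exhibit a cheaper maneuver. The angle $\beta$ between $n$ and $R_fn$ satisfies $\sin(\beta/2)=\sin\alpha\sin(\theta/2)$. Since $d_*\perp n$, there are Euler angles $\psi_1,\psi_2$ such that

$$R_f=\exp(\psi_1[n]_\times)\exp(\beta[d_*]_\times)\exp(\psi_2[n]_\times).$$

Perform these three rotations in succession, each from rest to rest, with durations $t_0$, $1-2t_0$ and $t_0$. All three are about principal axes, so no gyroscopic torque arises.

For fixed $t_0$, the first and last rotations cost $O(\delta)$. The cost of the middle one does not depend on $\delta$. It is arbitrarily close to $\mu_p\beta$ for small $t_0$ and a suitable speed profile. Hence

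$$\limsup_{\delta\to0}C^*(J_\delta)\le\mu_p\beta.\tag{15}$$

Divide (13) or (14) by $C^*(J_\delta)$, let $\delta\to0$, and then let $\alpha\to0$. Since $\beta/\sin\alpha\to2\sin(\theta/2)$, (13) gives the lower bound $\Gamma_{p,g}(\theta)$. For $g=0$, (14) gives $\nu\theta/(2\sin(\theta/2))$, which equals $\nu\Gamma_{p,0}(\theta)$ by (8). ∎

Assumption 2 cannot be dropped. For $J=\operatorname{diag}(1,1,K)$ and $e$ along the third axis, the eigenaxis cost is at least $K\mu_p\theta$. An Euler sequence about the first two axes reaches the same target at a cost independent of $K$. Thus no uniform bound holds over all positive definite matrices.

### C. Fuel and time constants

**Lemma 2.** *The function $\Gamma_{p,g}$ is nondecreasing on $(0,\pi]$. Its value is unchanged if the infimum in (8) is taken over all time laws.*

*Proof.* For $|c|\le1$, replacing $\varphi$ by $c\varphi$ multiplies the numerator of (8) by at most $|c|$. The first claim follows from $\sin(c\theta/2)\ge c\sin(\theta/2)$ for $0<c\le1$. The second follows by taking $c=\theta/\varphi(1)$. ∎

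The worst angle is therefore $\pi$. For wheels, $\Gamma_{p,0}(\pi)=\pi/2$ for every $p$. For thrusters, the two main constants are computed next. The time calculation is an instance of time-optimal path parametrization [15], and the fuel calculation uses a primer vector argument in the sense of Lawden [16].

**Theorem 3.** *Let $\varpi=2\int_0^1(1-u^4)^{-1/2}du$. Then*

$$\sqrt{\Gamma_{\infty,1}(\pi)}=\frac{\varpi+\pi/2}{2\sqrt2}.\tag{16}$$

*Moreover, let $\lambda\in(0,1)$ be the unique solution of*

$$\int_0^{\pi/2}\frac{d\chi}{\sqrt{1-\lambda\sin\chi}}=\theta+\frac\pi2.\tag{17}$$

*Then*

$$\Gamma_{1,1}(\theta)=\frac{W^2}{4\sin(\theta/2)},\qquad W=\sqrt\lambda\int_0^{\pi/2}\frac{\sin\chi\,d\chi}{\sqrt{1-\lambda\sin\chi}}.\tag{18}$$

*Proof.* Consider first $p=\infty$. By time scaling, the infimum of the numerator of (8) is $T^2$, where $T$ is the least duration of a rest-to-rest motion through $\theta$ with $\ddot\varphi^2+\dot\varphi^4\le1$.

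Define $S$ by $\int_0^{S(t)}(1-u^4)^{-1/2}du=t$ for $t\le\varpi/2$, and by $S(t)=1$ afterwards. Integrating $|\ddot\varphi|\le(1-\dot\varphi^4)^{1/2}$ from each end gives

$$|\dot\varphi(t)|\le\min\{S(t),S(T-t)\}.$$

The right side is itself an admissible speed, so the least duration solves $2\int_0^{T/2}S\,dt=\theta$. Also,

$$\int_0^{\varpi/2}S\,dt=\int_0^1\frac{u\,du}{\sqrt{1-u^4}}=\frac\pi4.$$

For $\theta=\pi$ this gives $T=\varpi+\pi/2$. The denominator of (8) is 8, which proves (16).

Consider now $p=1$. The left side of (17) increases continuously from $\pi/2$ to infinity as $\lambda$ goes from 0 to 1, so $\lambda$ is well defined. Put $r=\sqrt{1-\lambda\sin\chi}$. By (17), the relation

$$d\phi=\frac{1-r}{2r}\,d\chi$$

defines an increasing bijection $\chi:[0,\theta]\to[0,\pi]$ of the variable $\phi$. Extend it by constants outside $[0,\theta]$.

Let $P(\phi)=\cos\chi(\phi)$ and $w(\phi)=\sin\chi(\phi)-P'(\phi)$. Since $\lambda\sin\chi=1-r^2$, on $(0,\theta)$ one has

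$$P'=-\frac{2r(1+r)}{\lambda},\qquad w=\frac{(1+r)^2}{\lambda}.$$

In particular, $P$ is Lipschitz, $w=0$ outside $[0,\theta]$, and $\int_0^\theta\sqrt w\,d\phi=W$. For any short time law, integration by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\int_0^1(\ddot\varphi^2+\dot\varphi^4)^{1/2}dt&\ge\int_0^1\big(\ddot\varphi\cos\chi(\varphi)+\dot\varphi^2\sin\chi(\varphi)\big)dt\\&=\int_0^1w(\varphi)\dot\varphi^2dt\ \ge\ \Big(\int_0^1\sqrt{w(\varphi)}\,\dot\varphi\,dt\Big)^2=W^2.\end{aligned}$$

To approach equality, move with speed $v(\phi)=W/\sqrt{w(\phi)}$, starting and stopping by impulses. The duration is $\int_0^\theta d\phi/v=1$, and differentiation gives $v'/v=\cot\chi$. Hence $(v'^2+v^2)^{1/2}=Pv'+v\sin\chi$. Since $P(0)=1$ and $P(\theta)=-1$, the cost including the two impulses is

$$v(0^+)+v(\theta^-)+\int_0^\theta(Pv'+v\sin\chi)\,d\phi=\int_0^\theta vw\,d\phi=W^2.$$

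Between the impulses the acceleration is integrable. Truncate it, replace the impulses by steep ramps, and rescale the angle and the duration by factors tending to one. This gives short time laws whose costs tend to $W^2$, which proves (18). ∎

Numerically, (16) is about 1.4824. For $\theta=\pi$, evaluating the integrals gives $\lambda\approx0.993$ and $\Gamma_{1,1}(\pi)\approx3.77$. The simpler impulsive slew at constant rate has the ratio $\pi(\pi+2)/4\approx4.04$.

### D. Maneuvers chosen without knowing the inertia

Suppose that the attitude trajectory is fixed independently of $J$, and that a robust inner loop supplies the torque needed to follow it. Its guarantee is

$$\rho(R)=\sup_{J\in\mathcal J}\frac{C(R,J)}{C^*(J)}.$$

Its departure from the eigenaxis is measured by

$$\sigma(R)=\int_0^1\|\omega\times e\|\,dt,$$

which is the length of the closed curve $R(t)e$ on the unit sphere.

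**Theorem 4.** *Fix the target and a maneuver $R$. For every $\kappa\ge1$ there is $J\in\mathcal J$ with condition number $\kappa$ such that*

$$\frac{C(R,J)}{C^*(J)}\ge\frac{\kappa\,\sigma(R)}{\nu\theta}.\tag{19}$$

*Consequently, $\rho(R)$ is finite if and only if $R=R_\varphi$ for some time law $\varphi$. If $\nu=1$, then $\rho(R_\varphi)=\Gamma[\varphi]$ and*

$$\inf_R\ \sup_{J\in\mathcal J}\frac{C(R,J)}{C^*(J)}=\Gamma_{p,g}(\theta).\tag{20}$$

*Proof.* Take $J=E-(1-1/\kappa)ee^T$. Then $\|J\omega\|\ge\|\omega\times e\|$, and (11) gives $C(R,J)\ge\mu_p\sigma(R)$. Since $e$ is a principal axis with moment $1/\kappa$, (4) gives $C^*(J)\le\nu\mu_p\theta/\kappa$. This proves (19).

If $\rho(R)$ is finite, then $\sigma(R)=0$. Thus $\omega$ is parallel to $e$ throughout, and $R=R_\varphi$. The converse is (9).

For $\nu=1$, the limit argument based on (13) and (15) applies to each fixed time law and each fixed $e$. It gives $\rho(R_\varphi)\ge\Gamma[\varphi]$, and equality follows from (9). Lemma 2 then gives (20). ∎

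The values in (10) and (20) coincide for $\nu=1$. Hence, at fixed duration, knowing the inertia when choosing the time law does not improve the worst case.

### E. Translation and arm motion

A grasped object also moves the center of mass by an unknown amount. By Chasles' theorem, a displacement with rotation $R_f$ is a rotation through $\theta$ about a line $o+\mathbb Re$, followed by a translation $he$. For a short time law, the *screw maneuver* moves each material point $x$ along

$$x(t)=o+\exp(\varphi(t)[e]_\times)(x-o)+\frac{h\varphi(t)}{\theta}\,e.$$

In this subsection $g=1$ and $\nu=1$, and all motions have Lipschitz velocities. For each body of the space manipulator, $f_j$ is the net force and $\tau_j$ is the net torque about its own center of mass.

**Theorem 5.** *Suppose that every body has inertia in $\mathcal J$, and that all bodies must undergo the same displacement from rest to rest. Let $f_j,\tau_j$ correspond to the screw maneuver with the arm locked. Let $\tilde f_j,\tilde\tau_j$ correspond to any other motion with the same endpoints, during which the arm may move. Then, for every $j$,*

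$$\|f_j\|_p\le\Gamma[\varphi]\,\|\tilde f_j\|_p,\qquad\|\tau_j\|_p\le\Gamma[\varphi]\,\|\tilde\tau_j\|_p.\tag{21}$$

*For a single rigid body with unknown mass, center of mass and inertia, let the cost be a fixed positively weighted sum of $\|f\|_p$ and $\|\tau\|_p$. Then the infimum of the worst-case ratio over all pose trajectories is $\Gamma_{p,1}(\theta)$. If $h=0$, only rotations about the line $o+\mathbb Re$ have a finite worst-case ratio.*

*Proof.* The torque inequality is (9), applied to body $j$.

Let this body have mass $m$, and let its center of mass be at distance $\varrho$ from the screw axis. The distance $\ell$ between the initial and final positions of that center satisfies

$$\ell^2=4\varrho^2\sin^2(\theta/2)+h^2\ge4\sin^2(\theta/2)\,(\varrho^2+h^2/\theta^2).$$

Along the screw maneuver,

$$\|f_j\|^2=m^2\big((\varrho^2+h^2/\theta^2)\ddot\varphi^2+\varrho^2\dot\varphi^4\big)\le\frac{m^2\ell^2}{4\sin^2(\theta/2)}(\ddot\varphi^2+\dot\varphi^4).$$

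Along any other motion, the speed of the center of mass has integral at least $\ell$, so $\|\tilde f_j\|_p\ge m\mu_p\ell$. This proves (21).

For a single body, (21) bounds the infimum of the worst-case ratio by $\Gamma_{p,1}(\theta)$. The opposite bound follows from (20) by letting $m\to0$ with $J$ fixed.

Finally, let $h=0$. Place a unit mass with its center at any point of the screw axis, and scale $J$ to zero. The optimal cost tends to zero, so a trajectory with finite ratio must leave that point at rest. This holds for every point of the axis, so the trajectory is a rotation about it. ∎

## V. Consequences and discussion

Table I lists the worst cases over all physically consistent inertias and all target attitudes. In the per-axis rows, impulse is summed over three orthogonal axes, and time is minimized under equal bounds on those axes. The principal axes need not be aligned with them.

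**Table I.** Worst-case ratio of the eigenaxis slew to the optimal maneuver.

| Actuation | Impulse | Time | Status |
|---|---|---|---|
| Wheels, Euclidean | $\pi/2\approx1.57$ | $\approx1.25$ | sharp |
| Wheels, per-axis | $\sqrt3\,\pi/2\approx2.72$ | $\approx1.65$ | sharp |
| Thrusters, Euclidean | $\approx3.77$ | $\approx1.48$ | sharp |
| Thrusters, per-axis | $\approx6.5$ | $\approx1.95$ | upper bounds |

The results apply to sliding mode control, because an ideal sliding motion does not depend on the inertia. Let $\epsilon_e$ be the vector part of the error quaternion, with its sign chosen to make the scalar part positive. For a constant reference, the attitude surface of [3] imposes on the inertial angular velocity $\Omega$ the relation

$$\Omega_i=-\gamma\,|\epsilon_{e,i}|^a\operatorname{sgn}(\epsilon_{e,i}),\qquad \gamma>0,\quad \tfrac12<a<1.\tag{22}$$

A familiar alternative applies the power to the norm instead of the components:

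$$\Omega=-\gamma\,\|\epsilon_e\|^{a-1}\epsilon_e.\tag{23}$$

Both motions end in a finite time $T$; for (22) see [3, Theorem 2]. Define their fuel $F$ as the total variation of the inertial angular momentum, including the impulse that starts the motion from rest. Let $F^*=C^*(J)/T$ be the least fuel for the same duration, with $p=g=\nu=1$.

**Corollary 1.** *Let $0<\theta<\pi$. For the surface (23) and every $J\in\mathcal J$,*

$$\frac F{F^*}\le\frac{\pi(\pi+2)}{4(1-a)}.$$

*For the surface (22), $\sup_{J\in\mathcal J}F/F^*=\infty$ whenever $e$ has two nonzero components of different magnitude. This covers all but 13 axes.*

*Proof.* On (23) the motion is about $e$, and the remaining angle obeys $\dot\psi=-\gamma\sin^a(\psi/2)$. The speed decreases from $v_0=\gamma\sin^a(\theta/2)$ to zero. By (4), $F\le(2+\theta)v_0\|Je\|$. The inequality $\sin(\psi/2)\ge(\psi/\theta)\sin(\theta/2)$ gives $T\le\theta/((1-a)v_0)$. By (12),

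$$\frac F{F^*}\le\frac{\theta(2+\theta)}{4(1-a)\sin(\theta/2)},$$

and the right side is increasing in $\theta$.

On (22), under the stated condition, the initial angular velocity is not parallel to $e$. Thus $\sigma=\int_0^T\|\omega\times e\|\,dt>0$. For the inertia used in Theorem 4,

$$F\ge2\sup_t\|J\omega\|\ge\frac{2\sigma}T,\qquad F^*\le\frac{2\theta}{\kappa T}.$$

The ratio is therefore unbounded in $\kappa$. ∎

The deviation of the rotation axis from the geodesic axis, used as a diagnostic in [3], thus has a quantitative meaning. By (19), its cost can be amplified by the condition number of the inertia. A guarantee for all payloads requires the deviation to vanish, as it does on (23). The Appendix shows that a prescribed eigenaxis slew can be followed, with arbitrarily small error and extra fuel, by a continuous feedback that does not use $J$.

Three limits of the results should be noted.

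First, the extreme ratios are approached by slender bodies, and better bounds hold for nearly spherical ones. For condition number $\kappa$, one has $\int\|J\omega\|dt\ge\theta\|Je\|/\kappa$. The Kantorovich inequality gives $\|e\times Je\|\le\frac{\kappa-1}{\kappa+1}\|Je\|$. With these estimates, the proof of (9) recovers the optimality of the eigenaxis slew for $\kappa=\nu=1$, in agreement with [4]. The sharp dependence on $\kappa$ is not determined here.

Second, the sharp constant for thrusters with a non-Euclidean norm is determined only up to the factor $\nu$.

Third, when the arm moves, (21) compares the net loads on the bodies and does not bound propellant alone. An arm can reorient its base without propellant [17], so a bound of that kind is not possible in general.

## VI. Conclusion

In this work, physical consistency of an inertia matrix is shown to be equivalent to a quaternion lower bound on angular momentum. For undisturbed rest-to-rest maneuvers of a rigid body, this bound gives the exact worst-case loss of the eigenaxis slew for thrusters with a Euclidean torque norm. It also gives the exact loss for wheels at zero total momentum with any norm. Among maneuvers chosen independently of the inertia, only rotations about the eigenaxis have a bounded loss. For the Euclidean norm, the shortest such rotation gives the best guarantee.

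## Appendix: Following the slew without the inertia

The following standard high-gain argument is included for completeness. Fix $J\in\mathcal J$, a time law $\varphi$ and $p<\infty$. Starting from rest, apply

$$\tau=-ks,\qquad s=\omega-\dot\varphi e.$$

This is a sliding controller operating inside its boundary layer.

By (2), the derivative of $\tfrac12\omega^TJ\omega$ is $-k\,\omega^T(\omega-\dot\varphi e)$. It is nonpositive whenever $\|\omega\|\ge\max|\dot\varphi|$. Hence $\omega$ and

$$D=\ddot\varphi\,Je+g\,\omega\times J\omega$$

are bounded uniformly in $k$. The torque obeys

$$\dot\tau=-kJ^{-1}(\tau-D),\qquad\tau(0)=0.$$

In principal coordinates, these are three first-order filters with unit static gain and time constants $J_j/k$. Thus $\tau$ is bounded uniformly in $k$, and $s=O(1/k)$. The final attitude and rate errors are then $O(1/k)$, and $D$ converges in $L^\infty$ to the torque (4).

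The filter kernels form an approximate identity, so $\tau$ converges to (4) in $L^p$ as $k\to\infty$. The cost of the applied torque therefore tends to $C(R_\varphi,J)$, which satisfies (9). The gain needed for a given accuracy depends on the body.
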